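# EXACT CONDITIONS FOR STRONG UNIFORM CONSISTENCY OF SEQUENTIAL KERNEL DENSITY ESTIMATORS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Let $X_1,X_2,\dots$ be independent observations from a density $f$ on $R^m$, and let $K$ be a Borel function for which

$$K\ge 0,\qquad \int K=1,\qquad \sup K<\infty. \tag{1}$$

We are concerned with the estimators

$$f_n(x)=\sum_{j=1}^n w_j\,h_j^{-m}K\big(h_j^{-1}(x-X_j)\big),\qquad \sum_{j=1}^n w_j=1, \tag{2}$$

where the weights $w_j$ and bandwidths $h_j$ are positive non-random numbers which may depend on $n$. Equal weights and equal bandwidths give the estimator of Parzen (1962). The estimator is *sequential* if the $h_j$ do not depend on $n$ and

$$w_j=\omega_j/W_n,\qquad W_n=\omega_1+\dots+\omega_n, \tag{3}$$

for a fixed positive sequence $\{\omega_j\}$. It can then be computed from $f_{n-1}$ and $X_n$ alone. The choice $\omega_j=1$ is due to Wolverton and Wagner (1969) and Yamato (1971), and $\omega_j=h_j^m$ to Deheuvels (1973). We write $\|g\|$ for the essential supremum of $|g|$, and call $f_n$ weakly or strongly uniformly consistent if $\|f_n-f\|\to0$ in probability or with probability one.

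Van Ryzin (1969) proved strong uniform consistency of Parzen's estimator by a martingale argument. Davies (1973) carried this over to the sequential estimator with $\omega_j=1$. He required a kernel whose Fourier transform is integrable and monotone in modulus, and decreasing bandwidths satisfying, among other things, $\sum(nh_n^m)^{-2}<\infty$.

More is known about Parzen's estimator. Schuster (1969) showed that $f$ has to be uniformly continuous. By work of Deheuvels (1974), Bertrand-Retali (1978) and Devroye and Wagner (1980), a Riemann integrable kernel with suitable tails suffices, and the right bandwidth conditions are $h_n\to0$ and $nh_n^m/\log n\to\infty$. Rates are given by Giné and Guillou (2002) and, for Riemann integrable kernels, by Wu and Wu (2020). Sequential estimators were studied further by Devroye (1979), Wegman and Davies (1979), and Mokkadem, Pelletier and Slaoui (2009). The uniform results known to us all presuppose some regularity of $K$, and they either give sufficient conditions only or restrict the weights and bandwidths.

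We shall determine exactly when (2) is uniformly consistent, with no assumption on $f$ and no further assumption on the weights or bandwidths. Necessity uses only (1). Sufficiency also uses the tail condition

$$\int\sup_{|y-u|\le1}K(y)\,du<\infty, \tag{4}$$

which holds, for instance, when $K$ has compact support or is $O(|u|^{-m-\varepsilon})$.

In Section 2 we define an explicit number $T$, computed from the weights and bandwidths alone. If $f$ is bounded and continuous, and $K$ is a Lipschitz kernel for which $K+|\nabla K|$ satisfies (4), Theorems 1 and 2 give

$$\big(E\|f_n-f\|^2\big)^{1/2}\asymp\|Ef_n-f\|+T.$$

The constants depend on $K$ and $f$, but not on $n$, the weights or the bandwidths.

In Section 3 we prove, under (1) and (4), that $f_n$ is weakly uniformly consistent if and only if

(i) $K$ equals almost everywhere a function which is Riemann integrable on every cube,

(ii) $f$ equals almost everywhere a uniformly continuous function,

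(iii) $\sum_j w_j\min(h_j,1)\to0$,

(iv) $T\to0$.

The necessity of (i) appears to be new even for Parzen's estimator. Under the same assumptions, a sequential estimator is strongly uniformly consistent if and only if (i)–(iv) hold and an explicit series converges. For the estimator considered by Davies, weak and strong uniform consistency coincide, and the bandwidth conditions become

$$\frac1n\sum_{j=1}^n\min(h_j,1)\to0,\qquad \frac1n\sum_{j=1}^n n^{\lambda/(nh_j^m)}\to1\quad\text{for every }\lambda>0. \tag{5}$$

Finally, we show that (4) cannot be replaced by the customary condition $|u|^mK(u)\to0$, even for continuous kernels.

Several ideas are borrowed. Doubly exponential blocks come from the theory of random Fourier series, and the second moment argument from Billard's work on random coverings; both are in Kahane (1985). The numbers $t_i$ below are modelled on the moment formula of Latała (1997), and the series in Theorem 4 on Nagaev's (1972) criterion for the strong law. Talagrand (1982) connected Riemann integrability of a function on a compact group with properties of its translates, and Lemma 5 is in that spirit. For suprema of general empirical processes there are structural theorems of Bednorz and Martynek (2022) and Park and Pham (2024). These assert the existence of suitable decompositions or coverings, and we do not use them.

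## 2. Order of the Uniform Error.

**Notation:** Fix $n$. Put

$$v_j=h_j^m,\qquad a_j=w_j/v_j,\qquad \phi(u)=\cosh u-1,\qquad [\xi]_q=(E|\xi|^q)^{1/q}.$$

We call $a_j$ the *height* of $j$. Let $N_0=1$ and $N_i=2^{2^i}$ for $i\ge1$. The *level* $\ell(j)$ is the least $i\ge1$ with $1/v_j<N_{i+1}$. Thus $N_i\le 1/v_j<N_i^2$ at each level $i\ge2$.

From the indices of level $i$ remove the $N_{i-1}-1$ highest, or all of them if there are fewer. Ties may be broken in any way. Let $G_i$ be the set that remains, and define $t_i$ by

$$\sum_{j\in G_i}v_j\,\phi(2^ia_j/t_i)=2^i, \tag{6}$$

with $t_i=0$ if $G_i$ is empty. For $0\le k<i$, let $b(k,i)$ be the $N_k$-th largest height among the indices with level in $(k,i]$. If there are fewer than $N_k$ such indices, let $b(k,i)=0$. Put

$$V=\max_{0=i_0<i_1<\dots<i_r}\ \sum_{l=1}^r b(i_{l-1},i_l),\qquad T=V+\sum_{i\ge1}t_i. \tag{7}$$

Note that $\max_j a_j\le V$, and that the largest height in $G_i$ is $b(i-1,i)$.

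The removal of indices matters. Take $v_j=1/N_j$ and equal heights $a$. Without removal, $\sum t_i$ would be of order $n$. With it, $t_i=0$ for $i\ge2$, and $V/a$ is the number of times the map $k\mapsto k+N_k$ can be applied to $0$ without exceeding $n$.

For a set $G$ of indices we also write

$$\Psi_G(\theta)=\prod_{j\in G}\big(1+v_j\phi(\theta a_j)\big),\qquad \pi_G(\varepsilon)=\inf_{\theta>0}e^{-\theta\varepsilon}\Psi_G(\theta).$$

**Upper bound:** Call a function $L$ *regular* if it is Lipschitz and $|L|+|\nabla L|$ satisfies (4), the supremum being taken as essential. Put

$$L_j(x)=L\big(h_j^{-1}(x-X_j)\big),\qquad Z_G=\sum_{j\in G}a_j(L_j-EL_j).$$

In this part $L$ is regular, $f$ is bounded, and constants depend only on $m$, $L$ and $\|f\|$.

By a smooth partition of unity, $L$ is a combination, with summable coefficients, of translates of functions which vanish outside the unit ball and satisfy $|L|,|\nabla L|\le1$. Translating $L$ by $y$ amounts to replacing $X_j$ by $X_j+h_jy$. By Minkowski's inequality, it is enough to prove the next two lemmas for such functions $L$ and for independent, not necessarily identically distributed, $X_j$ with densities bounded by $\|f\|$.

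**LEMMA 1.** *Let $i\ge1$, $q=2^i$, and let $G$ consist of indices of level at most $i$. If $\Psi_G(q/t)\le e^q$, then $[\,\|Z_G\|\,]_q\le Ct$.*

PROOF. Let $\rho=N_{i+1}^{-1/m}$, so that $\rho<h_j$ on $G$. Let $F$ be $Z_G$, or $\rho$ times one of its partial derivatives. Then

$$F=\sum_{j\in G} a_j(g_j-Eg_j),\qquad |g_j(x)|\le1\{|x-X_j|\le h_j\}.$$

Put $p_j(x)=P(|x-X_j|\le h_j)$. There is a constant $C_0\ge1$ with $p_j\le C_0v_j$ and $\int p_j\le C_0v_j$.

A centred variable $\xi$ with $|\xi|\le2$ satisfies $Ee^{u\xi}\le1+\phi(2u)E\xi^2$. So, with $s=q/(2C_0t)$, convexity of $\phi$ gives

$$E\cosh sF(x)\le\prod_{j\in G}\big(1+C_0^{-1}p_j(x)\,\phi(qa_j/t)\big).$$

Expand the product. In each non-constant term, integrate one factor $p_j$ and bound the others. This yields

$$E\int(\cosh sF-1)\,dx\le\Psi_G(q/t)\le e^q.$$

Take $r=2mq$. Since $\cosh y-1\ge(y/r)^r$, we get $(E\int F^r)^{1/r}\le er/s\le Ct$.

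On a cube $Q$ of side $\rho$, the inequalities of Morrey and Hölder give

$$\sup_Q|Z_G|\le C\sum_F\Big(\rho^{-m}\int_QF^{2m}\Big)^{1/2m}\le C\rho^{-m/r}\sum_F\Big(\int F^r\Big)^{1/r}.$$

The last expression does not depend on $Q$, and $\rho^{-m/r}=2^{1/m}$. The lemma follows. ∎

**LEMMA 2.** *Let $k\ge1$, $q=2^k$, and let $H$ be the set of indices of level greater than $k$. Then $[\,\|Z_H\|\,]_q\le CT$.*

PROOF. By (6), $\Psi_{G_i}(2^i/t_i)\le\exp(2^i)$. By Lemma 1, the sets $G_i$ with $i>k$ therefore contribute at most $C\sum t_i$. It remains to treat the set $R$ of removed indices in $H$. We shall cut their heights into layers, each containing few indices.

Let $V_i$ be the maximum in (7) over chains ending at $i$, with $V_0=0$, and put $U_i=V_i+(1-2^{-i})V$. For $l<i$,

$$U_i-U_l\ge b(l,i),\qquad 2^{-l-1}V\le U_i-U_l\le2V. \tag{8}$$

For $l\ge1$ let

$$R_l=\{j\in R:\ \ell(j)\ge l,\ \ a_j>2(U_{\ell(j)}-U_l)\}.$$

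For fixed $j\in R$, the values of $l$ with $j\in R_l$ form an interval $(l_0,\ell(j)]$, and $a_j\le2(U_{\ell(j)}-U_{l_0})$. When $l_0=0$, this holds because $a_j\le b(0,\ell(j))$. Hence

$$a_j\le2\sum_{l\ge1}(U_l-U_{l-1})\,1\{j\in R_l\}. \tag{9}$$

We next count $R_l$. By (8), the levels $i>l$ fall into at most $l+3$ classes, in each of which $U_i-U_l$ varies by a factor of at most two. Consider the members of $R_l$ with level in one class, and let $i$ be the largest of their levels. All of them have $a_j>U_i-U_l\ge b(l,i)$, so there are fewer than $N_l$ of them. In addition, $R_l$ has fewer than $N_{l-1}$ members of level $l$, and none unless $l>k$.

Thus $R_l$ is a union of at most two sets of the following kind: for some $s\ge k$, the set has at most $(s+3)N_s\le2N_s^{3/2}$ members, all of level greater than $s$. One takes $s=\max(k,l)$ and $s=l-1$.

For such a set, let $M$ be the largest number of the balls $|x-X_j|\le h_j$ having a common point. If $M>d$, then some $X_j$ has $d$ of the others within distance $2N_s^{-2/m}$. Therefore, for $d\ge3$,

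$$P(M>d)\le2N_s^{3/2}\,\frac{(CN_s^{-1/2})^d}{d!}\le C'\,2^{-q(d-3)/2}.$$

It follows that $[M]_q\le3+\sum_{d\ge3}P(M>d)^{1/q}\le C$. By (9), the variable

$$Y=\sup_x\sum_{j\in R}a_j1\{|x-X_j|\le h_j\}$$

satisfies $[Y]_q\le CV$. Since $\|Z_R\|\le Y+EY$, the lemma follows. ∎

**THEOREM 1.** *Let $f$ be bounded and $L$ regular. There is a constant $C$, depending only on $m$, $L$ and $\|f\|$, such that for every set $G$ of indices*

$$[\,\|Z_G\|\,]_2\le CT. \tag{10}$$

*If $h_j\le1$ on $G$, then for every $\varepsilon>0$*

$$P\Big(\max_{p\le n}\|Z_{G\cap[1,p]}\|>C(T+\varepsilon)\Big)\le e^2\pi_G(\varepsilon). \tag{11}$$

*In particular, $[\,\|f_n-f\|\,]_2\le\|Ef_n-f\|+CT$ when $K$ is regular.*

PROOF. By Jensen's inequality, the moments of $\|Z_G\|$ do not decrease when $G$ is enlarged. Nothing is removed at level one. So (10) follows from Lemma 1 with $i=1$ and Lemma 2 with $k=1$.

For (11) we may suppose $\pi_G(\varepsilon)<e^{-2}$. Let $q=2^k\ge2$ satisfy $\pi_G(\varepsilon)<e^{-q}$. Then $0\le\log\Psi_G(\theta)<\theta\varepsilon-q$ for some $\theta$, and so $\theta>q/\varepsilon$. Since $v_j\le1$, the function $\Psi_G$ is a moment generating function. Its logarithm is therefore convex, which gives $\Psi_G(q/\varepsilon)\le e^q$.

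Apply Lemma 1 to the levels up to $k$ and Lemma 2 to the others. We obtain $[\,\|Z_G\|\,]_q\le C(T+\varepsilon)$. By Doob's inequality, the maximum in (11) exceeds $e^2C(T+\varepsilon)$ with probability at most $e^{-2q}$. For the largest admissible $q$ we have $e^{-2q}\le\pi_G(\varepsilon)$. If there is no largest one, let $q\to\infty$. ∎

**Lower bound:** In this part $K$ satisfies (1) only, $f$ is bounded and continuous, and constants depend only on $K$ and $f$. Write

$$K_j(x)=K\big(h_j^{-1}(x-X_j)\big),\qquad Z=f_n-Ef_n,\qquad \Delta=[\,\|f_n-f\|\,]_2.$$

By Jensen's inequality, $\|Ef_n-f\|\le\Delta$. Hence $[\,\|Z\|\,]_2\le2\Delta$.

Fix a closed cube $Q$ on which $f>0$. Fix also a Borel set $D$, of positive measure and finite diameter $d_0$, on which $K\ge\kappa>0$. Put

$$\eta_j(x)=1\{x-X_j\in h_jD\},\qquad p_j(x)=E\eta_j(x).$$

Since $EK_j(x)\le\|f\|v_j$, there is an $i_*\ge2$ such that, for $x\in Q$ and $\ell(j)>i_*$,

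$$c_1v_j\le p_j\le C_1v_j\le\tfrac12,\qquad \kappa_j:=E(K_j\mid\eta_j=1)-E(K_j\mid\eta_j=0)\ge\kappa/2. \tag{12}$$

We shall enlarge $i_*$ finitely many times, in a way depending only on $K$ and $f$.

**LEMMA 3.** *Let $(k_l,i_l]$, $l=1,\dots,r$, be disjoint non-empty intervals of levels, in increasing order, with $k_l\ge i_*$. For $x\in Q$, let $\Lambda_l(x)\ge0$ be a non-decreasing function of the $\eta_j(x)$ with $\ell(j)\in(k_l,i_l]$, depending measurably on $x$. Suppose that, for $x,x'\in Q$,*

$$E\Lambda_l(x)=1,\qquad E\Big(\Lambda_l(x)\sum_ja_j\big(\eta_j(x)-p_j(x)\big)\Big)\ge y_l\ge0,$$

$$E\Lambda_l(x)\Lambda_l(x')\le1+g_l(x-x'),$$

*where $0\le g_l\le N_{i_l+2}-1$ and $\int g_l\le C/N_{k_l}$. Then $\sum y_l\le C'\Delta$.*

PROOF. Retain only one residue class of $l$ modulo five, carrying at least a fifth of $\sum y_l$. For retained $l'<l$ we have $i_{l'}+2\le k_l-2$, and so

$$\prod_{l'<l}(1+g_{l'})\le\prod_{s\le k_l-2}N_s\le N_{k_l-1}.$$

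Consequently $\prod_l(1+g_l)\le1+\sum_lN_{k_l-1}g_l$. The integral of the last sum is at most $C\sum_kN_k^{-1/2}$.

Put $\Lambda=\prod_l\Lambda_l$. Its factors are independent, so $E(\int_Q\Lambda)^2\le C$. By monotonicity, each of the numbers $E\Lambda_l(\eta_j-p_j)$ is non-negative. Conditioning on the $\eta_j(x)$ and using (12), we find

$$E\Lambda(x)Z(x)=\sum_l\ \sum_{\ell(j)\in(k_l,i_l]}a_j\kappa_j\,E\Lambda_l(\eta_j-p_j)\ge\frac\kappa2\sum_ly_l.$$

On the other hand, $E\int_Q\Lambda Z\le E\big(\|Z\|\int_Q\Lambda\big)\le C\Delta$ by Schwarz's inequality. ∎

**THEOREM 2.** *Let $K$ satisfy (1), and let $f$ be bounded and continuous. There is a $c>0$, depending only on $K$ and $f$, such that for all $n$ and all weights and bandwidths*

$$[\,\|f_n-f\|\,]_2\ge c\,\big(\|Ef_n-f\|+T\big).$$

PROOF. We have to show that $T\le C\Delta$. We begin with the low levels. The function

$$d(h)=\frac12\iint K(u)\big(f(x)-f(x-hu)\big)^2dx\,du$$

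is positive and continuous for $h>0$, and tends to $\int f^2$ as $h\to\infty$. Also $\sum w_jd(h_j)=\int f\,(f-Ef_n)\le\Delta$. Hence

$$\sum_{h_j>\delta}w_j\le C_\delta\Delta\qquad\text{for every }\delta>0. \tag{13}$$

Since $\phi(u)\le u$ on $[0,1]$, (6) gives $t_i\le2^iN_{i+1}\sum_{G_i}w_j$. By (13), then, $\sum_{i\le i_*}t_i\le C\Delta$.

By Jensen's inequality,

$$2\Delta\ge a_jE\|K_j-EK_j\|\ge a_j(\|K\|-\|f\|v_j).$$

Using this for small $v_j$ and (13) for the others, we get $\max a_j\le C\Delta$.

Next we bound $V$. In a chain (7), at most $i_*$ terms have $i_{l-1}<i_*$, and each is at most $\max a_j$. Let $(k,i]$ be any other interval of the chain with $b(k,i)>0$, and let $H$ be the set of its $N_k$ highest indices. Take

$$\Lambda(x)=N_k^{-1}\sum_{j\in H}\eta_j(x)/p_j(x).$$

Then $E\Lambda=1$ and

$$E\Big(\Lambda\sum_ja_j(\eta_j-p_j)\Big)=N_k^{-1}\sum_{j\in H}a_j(1-p_j)\ge\tfrac12b(k,i).$$

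The bound on $E\Lambda(x)\Lambda(x')$ in Lemma 3 holds with

$$g(z)=N_k^{-2}\sum_{j\in H}(c_1v_j)^{-1}1\{|z|\le d_0h_j\}.$$

Here $\int g\le C/N_k$, and $g\le N_{i+1}/c_1\le N_{i+2}-1$ if $i_*$ is large. Lemma 3 now gives $V\le C\Delta$.

It remains to bound $\sum_{i>i_*}t_i$. Let $\gamma=\min(c_1,1/20)$. The levels with $t_i\le(16/\gamma)\,b(i-1,i)$ contribute at most $16V/\gamma$. Consider any other level $i>i_*$. Put $q=2^i$, $t=t_i$ and $u_j=qa_j/t$, so that $u_j\le\gamma q/16$ on $G_i$. For $x\in Q$ let

$$Y=\sum_{j\in G_i}a_j(\eta_j-p_j),\qquad A_x=\{Y\ge\gamma t/2\}.$$

We estimate $P(A_x)$ by a change of measure. Under $P'$, let the $\eta_j$, $j\in G_i$, be independent with means

$$p_j'=p_j+\gamma v_j\phi(u_j)/u_j.$$

Since $1+\phi(u)/u\le e^u$, we have $p_j'\le p_je^{u_j}\le C_12^{-q}e^{\gamma q/16}\le\frac12$ when $i_*$ is large. From (6) and $\phi(u)\ge u^2/2$ we get, again for large $i_*$,

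$$E'Y=\gamma t,\qquad \operatorname{Var}'Y\le\sum a_j^2p_j'\le\frac{2C_1t^2}{q}+\frac{\gamma^2t^2}{16}\le\frac{\gamma^2t^2}{8}.$$

So $P'(A_x)\ge\frac12$. The Kullback–Leibler divergence of $P'$ from $P$ is at most

$$\sum(p_j'-p_j)\log\frac{p_j'(1-p_j)}{p_j(1-p_j')}\le2\sum(p_j'-p_j)u_j=2\gamma q.$$

It is also at least $P'(A_x)\log(1/P(A_x))-\log2$. Thus, for large $i_*$,

$$P(A_x)\ge\tfrac14e^{-4\gamma q}\ge2^{-q/2}=1/N_{i-1}.$$

Take $\Lambda(x)=1_{A_x}/P(A_x)$. Then $E\Lambda(x)\Lambda(x')\le N_{i-1}$ for all $x,x'\in Q$.

If $|x-x'|>d_0N_i^{-1/m}$, then $\eta_j(x)\eta_j(x')=0$ on $G_i$. In that case we may represent

$$\eta_j(x)=1\{\zeta_j>1-p_j(x)\},\qquad \eta_j(x')=1\{\zeta_j<p_j(x')\},$$

with independent $\zeta_j$ uniform on $[0,1]$. The event $A_x$ is increasing in the $\zeta_j$, and $A_{x'}$ is decreasing. By Harris's inequality, $E\Lambda(x)\Lambda(x')\le1$.

Lemma 3 therefore applies to the intervals $(i-1,i]$, with $y=\gamma t_i/2$ and $g(z)=N_{i-1}1\{|z|\le d_0N_i^{-1/m}\}$. It shows that these $t_i$ also sum to at most $C\Delta$. ∎

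## 3. Strong Consistency.

We now let $n\to\infty$ and write $T_n$ for $T$. Note that (iii) is equivalent to $\sum_{h_j>\delta}w_j\to0$ for every $\delta>0$.

**Weak:** We need two lemmas. The first is a form of the inequality of Kahane and Hoffmann-Jørgensen; see Ledoux and Talagrand (1991, Chapter 6). It applies both to real variables and to our random functions, whose norm is a supremum over countably many averages on cubes.

**LEMMA 4.** *Let $S$ be a finite sum of independent symmetric terms, each of norm at most $\alpha$. Then for $s>0$ and $k=1,2,\dots$,*

$$P\big(\|S\|>k(s+\alpha)\big)\le\big(2P(\|S\|>s)\big)^k.$$

PROOF. Stop the partial sums each time they have moved by more than $s$ since the previous stop. The event on the left requires at least $k$ stops. By Lévy's inequality, applied after reordering the terms, each new stop has conditional probability at most $2P(\|S\|>s)$. ∎

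For a bounded Borel function $F$, let $F_\delta^+(u)$ and $F_\delta^-(u)$ be its essential supremum and infimum on the open ball of radius $\delta$ about $u$. Let $F^*$ and $F_*$ be their limits as $\delta\to0$. These are respectively upper and lower semicontinuous, and $F_*\le F\le F^*$ almost everywhere. Moreover, $F^*$ is continuous wherever $F^*=F_*$. By Lebesgue's criterion, (i) is equivalent to $K^*=K_*$ almost everywhere.

**LEMMA 5.** *Let $f_n$ be formed as in (2) from any bounded Borel function $K$. For each $x$, with probability one,*

$$(f_n)^*(x)=\sum_ja_jK^*\big(h_j^{-1}(x-X_j)\big),$$

*and likewise for the lower envelopes.*

PROOF. By induction on the number of terms, and a change of sign, it suffices to show that for bounded Borel functions $F$ and $H$,

$$\big(F+H(y+\cdot)\big)^*(0)\ge F^*(0)+H^*(y)\quad\text{for almost all }y. \tag{14}$$

The reverse inequality always holds.

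Fix rationals $c$ and $\varepsilon>0$. The set $A=\{|u|<\varepsilon:F(u)>F^*(0)-\varepsilon\}$ has positive measure in every neighbourhood of $0$. Call $y$ exceptional if $H^*(y)>c$ but $H(y+u)\le c$ for almost all $u\in A$.

Suppose that $B$ is a bounded set of exceptional points with positive measure. The function $g=1_A*1_B$ is continuous, and its integral over $\{H>c\}$ is zero. Hence $H^*\le c$ on the open set $\{g>0\}$, and so $g=0$ on $B$. However,

$$\int_Bg=\int_A\operatorname{vol}\big(B\cap(B+u)\big)\,du>0,$$

because the integrand is positive near $0$. This contradiction shows that almost no $y$ is exceptional. Letting $c$ and $\varepsilon$ vary gives (14). ∎

**THEOREM 3.** *Let $K$ satisfy (1), and let $f$ be any density. If the estimator (2) is weakly uniformly consistent, then (i)–(iv) hold and $E\|f_n-f\|^2\to0$. Conversely, if $K$ also satisfies (4), then (i)–(iv) imply weak uniform consistency.*

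PROOF. Suppose that $\|f_n-f\|\to0$ in probability. Since $f_n$ is bounded, $\|f\|<\infty$. Since $a_j\|K\|\le\|f_n\|$, the heights are bounded uniformly for large $n$.

Let $f_n'$ be computed from an independent sample. Then $\|f_n-f_n'\|\to0$ in probability. By Lemma 4 its fourth moments are bounded, so it tends to zero in mean square. By Jensen's inequality, so does $\|f_n-Ef_n\|$. It follows that $\|Ef_n-f\|\to0$ and $E\|f_n-f\|^2\to0$.

Each $Ef_n$ is the convolution of an integrable function with a bounded one, and so is uniformly continuous. This gives (ii), and we take $f$ continuous from now on. Then (13) gives (iii), and Theorem 2 gives (iv).

Choose $x$ with $f(x)>0$. By continuity of $f$, we have $2\|f_n-f\|\ge(f_n)^*(x)-(f_n)_*(x)$. By Lemma 5,

$$2E\|f_n-f\|\ge\sum_jw_j\int(K^*-K_*)(u)\,f(x-h_ju)\,du.$$

By (iii) and Fatou's lemma, the lower limit of the right side is at least $f(x)\int(K^*-K_*)$. This proves (i).

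For the converse, let $\chi_\delta$ be a smooth density supported in the ball of radius $\delta$, and put $L^\pm=K^\pm_{2\delta}*\chi_\delta$. Then

$$K^-_{3\delta}\le L^-\le K_*\le K^*\le L^+\le K^+_{3\delta}.$$

By (4), the functions $L^\pm$ are regular. By (i) and dominated convergence, $\int(L^+-L^-)\to0$ as $\delta\to0$.

Let $f_n^\pm$ be formed from $L^\pm$ as in (2). Then $f_n^-\le f_n\le f_n^+$ almost everywhere. By (ii) and (iii), $Ef_n^\pm\to f\int L^\pm$ uniformly. Therefore

$$\|f_n-f\|\le\|f\|\int(L^+-L^-)+\max_\pm\|f_n^\pm-Ef_n^\pm\|+o(1), \tag{15}$$

where the last term is non-random. The middle term tends to zero in probability by (10) and (iv), and $\delta$ is arbitrary. ∎

Suppose that $K$ itself is Riemann integrable on cubes and $f$ itself is uniformly continuous. Then ordinary suprema and infima may be used in $K_\delta^\pm$, and (15) bounds $\sup_x|f_n(x)-f(x)|$. In that case the sufficiency statements of this section hold for the ordinary supremum as well.

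**Strong:** For a sequential estimator and $r\ge1$, let

$$I_r=\{j:2^{r-1}<W_j\le2^r\},\qquad J_r=\{j\in I_r:h_j\le1\}.$$

Condition (iii) forces $W_n\to\infty$, so these sets are then finite. For $j\in I_r$ put $\tilde a_j=2^{-r}\omega_j/v_j$, and define

$$\pi_r(\varepsilon)=\inf_{\theta>0}\,e^{-\theta\varepsilon}\prod_{j\in J_r}\big(1+v_j\phi(\theta\tilde a_j)\big).$$

**THEOREM 4.** *Let $K$ satisfy (1) and (4), let $f$ be any density, and let $f_n$ be sequential. The following are equivalent.*

(a) *$f_n$ is strongly uniformly consistent.*

(b) *Conditions (i)–(iv) hold and, with $f$ taken continuous, $f_n(x_0)\to f(x_0)$ with probability one at some point where $f(x_0)>0$.*

(c) *Conditions (i)–(iv) hold, and $\sum_r\pi_r(\varepsilon)<\infty$ for every $\varepsilon>0$.*

PROOF. Assume (a). Theorem 3 gives (i)–(iv). For fixed $x_0$, with probability one every $h_j^{-1}(x_0-X_j)$ is a Lebesgue point of $K$. Then $|f_n(x_0)-f(x_0)|\le\|f_n-f\|$, which proves (b).

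Assume (b). Put $\xi_j=K_j(x_0)-K_j'(x_0)$, where the prime refers to an independent sample. Use the first part of (12), with $x_0\in Q$, together with Markov's inequality. This gives $\delta,c_2\in(0,1]$ such that $P(|\xi_j|\ge\kappa/2)\ge c_2v_j$ whenever $h_j\le\delta$. For these $j$, with $c_3=c_2\kappa/2$,

$$Ee^{u\xi_j}=1+E\phi(u\xi_j)\ge1+v_j\phi(c_3u). \tag{16}$$

The sums $S_r=\sum_{I_r}\tilde a_j\xi_j$ are independent and tend to zero with probability one. By the Borel–Cantelli lemma, the numbers

$$\sigma_r=2P(|S_r|>\varepsilon)+2^{-r}$$

are summable. For large $r$ we have $\sigma_r\le\frac14$, and by (iv) each term of $S_r$ is at most $\varepsilon$ in modulus. Lemma 4 then gives $P(|S_r|>2k\varepsilon)\le\sigma_r^k$. Choose $\theta$ with $e^{2\theta\varepsilon}=\sigma_r^{-1/2}$. Then

$$Ee^{\theta S_r}\le\sum_{k\ge0}\sigma_r^{\,k-(k+1)/2}\le2\sigma_r^{-1/2}.$$

For the indices with $\delta<h_j\le1$, use $1+v_j\phi(u)\le e^u$. By (iii), the sum of their $\tilde a_j$ over $I_r$ tends to zero. Together with (16), this shows that for large $r$

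$$\prod_{j\in J_r}\big(1+v_j\phi(c_3\theta\tilde a_j)\big)\le2\sigma_r^{-1/2}e^{\theta\varepsilon}.$$

Hence $\pi_r(7\varepsilon/c_3)\le2\sigma_r$, which proves (c).

Assume (c), and let $L$ be regular. If $J_r$ is not empty, apply (11) with $G=J_r$, taking for $n$ the last member of $J_r$. The heights at that time are at most $2\tilde a_j$, so $\pi_G(2\varepsilon)\le\pi_r(\varepsilon)$. By (iv) and the Borel–Cantelli lemma, with probability one

$$\max_p\Big\|\sum_{j\in J_r,\ j\le p}\omega_jv_j^{-1}(L_j-EL_j)\Big\|=o(2^r).$$

Summing over $r$, the terms with $j\le n$ and $h_j\le1$ contribute $o(W_n)$. By (iii), so do the terms with $h_j>1$. Thus the middle term of (15) tends to zero with probability one, and (a) follows. ∎

**Particular weights:** The first corollary covers both Parzen's estimator and the estimator considered by Davies.

**COROLLARY 1.** *Let $K$ satisfy (1) and (4), and let $w_j=1/n$. The bandwidths are arbitrary and may depend on $n$. Then weak and strong uniform consistency are each equivalent to (i), (ii) and (5).*

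PROOF. The first half of (5) is (iii). We have $v_j=1/(na_j)$ and $\frac12(e^{u/2}-1)\le\phi(u)/u\le e^u-1$ for $u>0$. So the second half of (5) is equivalent to

$$\sum_jv_j\phi(\lambda a_j\log n)=o(\log n)\quad\text{for every }\lambda>0. \tag{17}$$

We show that this is equivalent to (iv). Both (iv) and the second half of (5) imply that $\alpha=\max a_j\to0$, so assume this. Then $1/v_j\le n$ for large $n$.

There are $O(\log\log n)$ levels with $N_{i+1}\le\sqrt n$. On these, $a_j\le n^{-1/2}$ and $\sum v_ja_j^2\le n^{-1/2}$. Since $\phi(u)\le u^2$ on $[0,1]$, they satisfy $t_i\le2^in^{-1/4}$. They therefore contribute $o(1)$ both to $\sum t_i$ and to the sum in (17).

At most two other levels are occupied, and they satisfy $n^{1/4}<N_i\le n$. Hence $V\le2\alpha+o(1)$. The removed indices of these two levels contribute at most $2n^{\lambda\alpha-1/8}=o(1)$ to (17). Finally, $2^i\asymp\log n$ at these levels. By (6) and convexity, their $t_i$ tend to zero exactly when the sums in (17) over $G_i$ are $o(\log n)$ for every $\lambda$. Thus (iv) and (17) are equivalent.

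Theorem 3 now settles weak consistency. Under (17), the choice $\theta=\lambda\log n$ gives $\pi_G(\varepsilon)\le n^{-\lambda\varepsilon+o(1)}$ for $G=\{j:h_j\le1\}$. The other indices are negligible by (iii). Strong consistency follows from (11), (15) and the Borel–Cantelli lemma. ∎

For a decreasing sequence $\{h_j\}$, (5) reduces to $h_n\to0$ and $nh_n^m/\log n\to\infty$. In general it is weaker. For example, it holds if $h_j^m=j^{-1/2}$ except at perfect squares, along which $jh_j^m$ tends to infinity arbitrarily slowly.

**COROLLARY 2.** *Let $K$ satisfy (1) and (4), and let $f_n$ be sequential with $\omega_j=h_j^m$ and non-increasing $h_j$. Then weak and strong uniform consistency are each equivalent to (i), (ii), $h_n\to0$ and*

$$\frac1{\log n}\sum_{j=1}^nh_j^m\to\infty. \tag{18}$$

PROOF. Here (iii) says that $h_n\to0$ and $W_n\to\infty$, and we assume this. All heights at time $n$ equal $1/W_n$. Write $\mu_i=\sum_{G_i}v_j$.

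Suppose (18) holds. For $n'=n+\lceil1/v_n\rceil$ and large $n$ we have $W_{n'}\le W_n+2$, so $\log(1/v_n)=o(W_n)$. Thus $2^{\ell(n)}=o(W_n)$. Since $\mu_i\le W_n$, (6) gives $t_i\le(2^i/W_n)^{1/2}$ for $i\le\ell(n)$. Also $V\le\ell(n)/W_n$. Hence $T_n\to0$. For $\varepsilon\le1$, the choice $\theta=2^{r-1}\varepsilon$ gives $\pi_r(\varepsilon)\le\exp(-2^{r-2}\varepsilon^2)$. So Theorem 4 applies.

Suppose instead that $W_n\le C\log n$ for infinitely many $n$. For these $n$ we have $v_n\le W_n/n$, so $2^{\ell(n)}\ge cW_n$. Pass to the first time $n'$ with $W_{n'}\ge3W_n$. The $v_j$ of all removed indices sum to less than one, so $\sum_{i\ge\ell(n)}\mu_i\ge W_n$ at that time, for large $n$. Hence some $i\ge\ell(n)$ has $2^i\mu_i\ge2^{\ell(n)-1}W_n$. By (6) and $\phi(u)\ge u^2/2$,

$$t_i\ge(2^{i-1}\mu_i)^{1/2}/W_{n'}.$$

The right side is bounded away from zero, so (iv) fails. ∎

**Tails:** The last theorem shows that no non-integrable radial bound of the following kind can take the place of (4).

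**THEOREM 5.** *Let $\psi(u)$ be a positive, continuous, non-increasing function of $|u|$ with $\int\psi=\infty$. Let a continuous density $f$ be given, together with weights and bandwidths satisfying (iii). Then there is a continuous density $K\le\psi$ for which $f_n$ is not weakly uniformly consistent.*

PROOF. Fix $x_0$ with $f(x_0)>0$. Choose disjoint bounded open annuli $A_0,A_1,\dots$, tending to infinity, with $\int_{A_l}\psi>l+2$. For $l\ge1$, choose a dense open subset $O_l$ of $A_l$ with $\int_{O_l}\psi\le2^{-l-1}$.

The function $\psi1_{O_l}$ has upper envelope at least $\psi1_{A_l}$. By Lemma 5 and (iii), there is an $n_l>l$ such that the sum (2) formed from this function has $E\|f_{n_l}\|>lf(x_0)$. By monotone convergence, the same is true of some continuous function $H_l$, with $0\le H_l\le\psi$ and compact support in $O_l$.

Choose a continuous $H_0$, with $0\le H_0\le\psi$ and support in $A_0$, so that $K=\sum_{l\ge0}H_l$ has integral one. For this kernel $E\|f_{n_l}\|\to\infty$. By Theorem 3 and its proof, weak uniform consistency would give $\|f\|<\infty$ and $E\|f_n-f\|\to0$, which is a contradiction. ∎

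The choice $\psi(u)=(2+|u|)^{-m}/\log(2+|u|)$ yields such a kernel with $|u|^mK(u)\to0$.
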